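# Private Minimum Spanning Trees: the Optimal Error to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of a light spanning tree of a public $n$-vertex graph with private edge weights, under $\epsilon$-differential privacy for the $\ell_\infty$ metric. The PAMST algorithm of Pinot, Yger, Gouy-Pailler and Atif has expected additive error at most $8n^2\ln n/\epsilon$, and later work determined the optimal error up to a constant factor. We prove that, for $\epsilon\le n$, the optimal worst-case error is
$$\frac{n^2}{\epsilon}\Big(\ln n-\tfrac12\ln\ln n+O(1)\Big).$$
The same formula, with $d$ in place of $n$ inside the logarithms, holds on every connected $d$-regular graph with $d\ge3$. The upper bound comes from a new near-linear time algorithm that selects many edges jointly. Its output is also asymptotically optimal, leading constant included, for the $\ell_p$ error of the single-linkage merge heights, for all $p$ at once.

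**Keywords:** Differential Privacy · Minimum Spanning Tree · Minimax Error

## 1 Introduction

Weighted networks are often built by aggregating records about individuals. A minimum spanning tree (MST) is a standard summary of such a network, but publishing it may disclose those records. Differential privacy [1] limits this disclosure, and one would like to know exactly how much accuracy it costs.

Sealfon [12] introduced the model in which the topology is public and the weights are private. Pinot *et al.* [11] let one individual change every weight by at most one. Their algorithm PAMST runs Prim's method with the Exponential mechanism at each step. It takes time $O(n^2)$ and has expected error at most $8n^2\ln n/\epsilon$. A private version of Kruskal's method follows from Mitrovic *et al.* [9].

Hladík and Tětek [6] proved an $\Omega(n^2\log n/\epsilon)$ lower bound on the complete graph, and bounds within a factor $O(\log n)$ of each other on every graph. They also implemented the Exponential mechanism over all spanning trees in polynomial time. Its standard analysis gives error $2n^2\ln n/\epsilon$. Pagh *et al.* [10] simulated private Kruskal by one perturbation of the input, and obtained nearly tight bounds under approximate privacy. Imola *et al.* [7] proved tight worst-case lower bounds for the $\ell_1$ metric. To our knowledge, even the leading constant in the setting of [11] has remained open.

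**Contributions:** We give an algorithm whose error on graphs of average degree at most $d$ is at most $\frac{n^2}{\epsilon}(\ln d-\frac12\ln\ln d+O(1))$ (Theorem 3). We prove a matching lower bound on every graph of minimum degree at least $d$ (Theorem 4). On the complete graph, the leading term is eight times smaller than the bound of [11], and half the true error of the Exponential mechanism over trees. No data-independent reallocation of the budget of PAMST or private Kruskal attains the second-order term (Proposition 1). Finally, the same algorithm is asymptotically optimal for a family of finer error measures (Theorem 5).

## 2 Background on differential privacy

**Definition 1 ([1]).** *A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\mathbb P[\mathcal A(w)\in Y]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in Y]$ for all neighboring inputs $w,w'$ and all events $Y$.*

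Privacy parameters add under adaptive composition, and are preserved by post-processing and by data-independent mixing. Inputs that are $h$ neighboring steps apart satisfy the inequality with $e^{h\epsilon}$ [2]. The *sensitivity* of a query is its largest change between neighbors.

**Theorem 1.**

1. *(Laplace mechanism [1].) Adding independent Laplace variables of scale $s$ to a query of $\ell_1$ sensitivity $\alpha$ is $(\alpha/s)$-DP.*
2. *(Exponential mechanism [8].) Let each element of a finite set $R$ have a score of sensitivity $1$. Sampling with probability proportional to $e^{-\beta\cdot\mathrm{score}}$ is $2\beta$-DP. The sampled score exceeds the minimum by more than $(\ln|R|+x)/\beta$ with probability at most $e^{-x}$.*
3. *($K$-norm mechanism [5, 13].) Let $\rho$ be Gamma with shape $q+1$ and rate $q$, and let $U$ be independent and uniform on $[-1,1]^q$. Then $\rho U$ has density proportional to $e^{-q\|y\|_\infty}$. Adding it to a query of $\ell_\infty$ sensitivity $\alpha$ is $q\alpha$-DP.*

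## 3 Differential privacy on graphs

### 3.1 Notations

The graph $G=(V,E)$ is public, simple and connected, with $n$ vertices and $m$ edges. Weights $w,w'\in\mathbb R^E$ are neighbors if $\|w-w'\|_\infty\le1$. We write $T^*$ for an MST. The *error* of a spanning tree $T$ is $w(T)-w(T^*)$.

Let $\Delta(T)\in\mathbb R^{n-1}$ be the sorted weight vector of $T$ minus that of $T^*$. Its entries are nonnegative, by the greedy property of an MST, and they sum to the error.

For a nonempty $R\subseteq E$, the *gap* of $e\in R$ is $w(e)-\min_{R}w$. For $x\ge0$, consider the edges of $R$ with gap at most $x$. Let $S(x)$ be the logarithm of their number and $g(x)$ their mean gap. Set $S(x)=0$ for $x<0$. Both functions are nondecreasing.

Implicit constants are absolute unless stated otherwise. Throughout, $L_0$ is a sufficiently large integer constant and $n$ is sufficiently large. Running times count operations on real numbers.

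### 3.2 Motivating example

This example is informal and is not used in the proofs. Suppose that one edge must be chosen from each of $q$ lists of size $e^L$. Give each list a *tolerance* uniform in $[0,A]$, and choose uniformly among its edges whose gap is within the tolerance. The mean gap is at most $A/2$.

Since $S$ grows by at most $L$ in total, raising all tolerances by a common *slack* $t$ multiplies the number of admissible outputs by roughly $e^{qLt/A}$ at most. An exponential penalty of rate just above $qL/A$ therefore keeps the slack small, at privacy cost about $2qL/A$. With $q=n$ and $L=\ln n$, this suggests error $n^2\ln n/\epsilon$.

The second-order gain has a separate source. Where $S$ grows slowly, the chosen edge is on average well below its tolerance.

## 4 Private Minimum Spanning Tree

### 4.1 A new algorithm

We first define the law of the tolerances. For an integer $L\ge L_0$, put
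$$L^*=L-\tfrac12\ln L,\qquad J=2\big\lceil\sqrt{L/2}\,\big\rceil,\qquad \varphi_j=1-\frac1{\min(j,J/2)^2}\quad(1\le j\le J).$$
Let $\varphi$ equal $\varphi_j$ on $I_j=(J-j,J-j+1]$ and vanish outside $(0,J]$. Its integral $Z$ lies in $[J-3,J]$, so $J\le2Z$. Let $X$ have density $\varphi/Z$.

This density is nonincreasing on $(0,J]$ and constant on $(0,J/2]$. Hence $X$ is a mixture of uniform laws on intervals $[0,z]$ with $z\in[J/2,J]$. Call the law of $z$ the *mixing law*.

---

**Algorithm 1** SELECT$(R_1,\dots,R_q;L,b)$

**Require:** $q=\lfloor\sqrt n\rfloor$ nonempty edge sets of size at most $e^L$, an integer $L\in[L_0,L_0+3\ln n]$, and $b>0$. Write $S_i,g_i$ for the functions attached to $R_i$, and $\mu_i=\min_{R_i}w$.

1. *Scale.* For $\lceil L/2\rceil\le j\le L$, let $\ell_j=j/(bZ)$ and
$$\Psi_j(t)=\frac1q\sum_i\mathbb E\,S_i(\ell_jX+t),\qquad D_j=\sup_{t\ge0}\big[\Psi_j(t)-\Psi_j(0)-bt\big].$$
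Add independent Laplace noise of scale $4L^2/q$ to each $D_j$ with $j<L$. Take the first $j$ whose noisy value is at most $1/L$, or $j=L$ if there is none. Set $\ell=\ell_j$.
2. *Thresholds.* Draw independent $z_1,\dots,z_q$ from the mixing law, and $\rho,U$ as in Theorem 1. Set $\theta_i=\mu_i+\ell z_i(1+\rho U_i)/2$.
3. *Slack.* Let $\beta=qb(1+1/L)$ and $R_i(t)=\{e\in R_i:w(e)\le\theta_i+t\}$. Draw $t\in\mathbb R$ with density proportional to $e^{-\beta t}\prod_i|R_i(t)|$.
4. **Return** independent uniform edges $e_i\in R_i(t)$.

---

Steps 3 and 4 form an Exponential mechanism whose score is a maximum, a device used for top-$k$ selection by Gillenwater *et al.* [4]. Bounding the growth of a log-cardinality at a random radius is familiar from metric decompositions [3]. We assemble the tree by merging components in parallel, as in Borůvka's method. The *volume* of a component is the sum of its degrees in $G$.

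---

**Algorithm 2** TOLMST$(G,w,\epsilon)$

**Require:** an upper bound $d\in[3,n]$ on the average degree.

Put $\nu=\lfloor(n-n^{0.9})/q\rfloor$ and $\epsilon_c=\epsilon n^{-0.05}$. For $1\le r\le\nu$, put
$$k_r=n-(r-1)q,\qquad L_r=L_0+\Big\lceil\ln\frac{2dn}{k_r}\Big\rceil,\qquad A=\frac{q\sum_{s=1}^{\nu}(2L_s+11)}{\epsilon-\epsilon_c}.$$

1. Start with the empty forest. For $r=1,\dots,\nu$:
   - Let the *pool* consist of the components of volume at most $2dn/k_r$. Declare a uniformly random set of $q$ of them *active*.
   - Let $R_i$ be the set of edges leaving the $i$-th active component. Run SELECT$(R_1,\dots,R_q;L_r,L_r/A)$.
   - Add each returned edge that leads to an inactive component, and discard the others.
2. If $K$ components remain, repeat $K-1$ times: take a component of least volume, and add an edge leaving it, chosen with probability proportional to $e^{-\epsilon_cw(e)/(2K)}$.
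3. **Return** the resulting tree.

---

Round $r$ starts with at least $k_r\ge n^{0.9}$ components, of total volume at most $dn$. The pool thus contains at least half of them, which is more than $q$. The edges added in a round form stars centered at inactive components, so they create no cycle.

**Theorem 2.** *TOLMST is $\epsilon$-DP and runs in expected time $dn\,(\log n)^{O(1)}$.*

*Proof.* Consider one call of SELECT. The density of $\ell_jX$ is at most $1/(Z\ell_j)=b/j$, and each $S_i$ increases by at most $L$ in total. Hence
$$\Psi_j\text{ is Lipschitz on }\mathbb R\text{ with constant }Lb/j\le2b.\tag{1}$$
Between neighbors, each gap changes by at most $2$, so the new value of $S_i(x)$ lies between the old values of $S_i(x-2)$ and $S_i(x+2)$. Thus $\Psi_j(t)$ has sensitivity at most $4b$, and $D_j$ at most $8b$. There are at most $L/2$ noisy values, so step 1 is $(qb/L)$-DP.

Given $\ell$ and the $z_i$, step 2 applies the $K$-norm mechanism to $(2\mu_i/(\ell z_i))_i$. This query has sensitivity at most $4/(\ell J)\le8b/L$, so step 2 is $(8qb/L)$-DP.

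Given $\theta$, integrating out $t$ shows that $(e_1,\dots,e_q)$ has probability proportional to $\exp(-\beta\max_i(w(e_i)-\theta_i))$. This is $2\beta$-DP. In total, SELECT is $qb(2+11/L)$-DP.

The rounds therefore cost $\sum_rq(2L_r+11)/A=\epsilon-\epsilon_c$. The final phase costs at most $\epsilon_c$.

For the running time, the volumes scanned sum to $O(\sum_{k\le n}dn/k)=O(dn\log n)$. Active components are found by rejection sampling. Each $\Psi_j$ is piecewise linear with $O(J\sum_i|R_i|)$ breakpoints, and the density of $t$ is piecewise exponential with at most $\sum_i|R_i|$ breakpoints. Both are handled by sorting and sweeping. ∎

### 4.2 Bounds on the accuracy/privacy trade-off

The first two lemmas concern a single set $R$ with $|R|\le e^L$. Let $u(x)=x-g(x)\ge0$.

**Lemma 1.** *For all $x_0\ge0$ and $a>0$,*
$$\int_{x_0}^{x_0+1}u(x)\,dx+a^2\big(S(x_0+1)-S(x_0)\big)\ge2a-2a^2.$$

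*Proof.* We have $u(x)=e^{-S(x)}\sum_{e\in R}(x-\mathrm{gap}(e))_+$. So $u$ has slope $1$ between jumps of $S$, and is multiplied by $e^{-s}$ when $S$ jumps by $s$.

Let $\Phi(v)=\int_0^v(2a-y)_+dy$. Then $0\le\Phi\le2a^2$ and $v\Phi'(v)\le a^2$. Between jumps, $\Phi(u(x))$ has derivative at least $2a-u(x)$. At a jump of size $s$, it decreases by at most $a^2s$. Summing over $(x_0,x_0+1]$ gives
$$2a^2\ge2a-\int_{x_0}^{x_0+1}u-a^2\big(S(x_0+1)-S(x_0)\big).\qquad∎$$

**Lemma 2.** *There is $\kappa=\sqrt{2L^*}+O(L^{-1/2})$, depending only on $L$, such that for all $\ell,t>0$,*
$$\mathbb E\,g(\ell X)+\ell^2\,\frac{\mathbb E\,S(\ell X+t)-\mathbb E\,S(\ell X)}{t}\le\kappa\ell .$$

*Proof.* Dividing the gaps and $t$ by $\ell$, we may assume $\ell=1$. By Fubini's theorem, the left side is the average over $\xi\in[0,t]$ of $F(\xi)/Z$, where
$$F(\xi)=\int\varphi(x)g(x)\,dx+\int_{(0,\infty)}\varphi(x-\xi)\,dS(x).$$
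Fix $\xi\ge0$ and let $r=\min(\lfloor\xi\rfloor,J)$. For $j\le J-r$, put $a_j=1/(j+r+1)$. Give the other $r$ indices the values $1/2,\dots,1/(r+1)$. Thus $(a_j)$ is a permutation of $(1/2,\dots,1/(J+1))$.

We claim that $\varphi(x-\xi)\le1-a_j^2$ for $x\in I_j$. If $j>J-r$, then $x\le r\le\xi$ and $\varphi(x-\xi)=0$. Otherwise, $x-\xi$ is either nonpositive or lies in some $I_{j'}$ with $j'\le j+r+1$, and the claim again follows.

Let $s_j$ be the increase of $S$ over $I_j$. The second integral in $F$ is then at most $L-\sum_ja_j^2s_j$. Using $g=x-u$, $\varphi_j\le1$ and Lemma 1, we get
$$F(\xi)\le\int x\varphi(x)\,dx+L-\sum_j\varphi_j(2a_j-2a_j^2).$$
Since $\sum_j(1-\varphi_j)$ and $\sum_ja_j^2$ are bounded, the last sum is $2\ln J+O(1)$. Moreover,
$$\int x\varphi(x)\,dx=JZ-\sum_j\varphi_j\,(j-\tfrac12)=JZ-\frac{J^2}2+\ln J+O(1).$$
As $\ln J=\frac12\ln L+O(1)$, we obtain $F(\xi)\le JZ+L^*-J^2/2+O(1)$.

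Finally, $J=\sqrt{2L^*}+O(1)$, so $L^*-J^2/2=O(J)$. Also $1/Z=1/J+O(J^{-2})$. Therefore
$$\frac{F(\xi)}Z\le\frac J2+\frac{L^*}J+O(1/J)=\sqrt{2L^*}+\frac{(J-\sqrt{2L^*})^2}{2J}+O(1/J)=\sqrt{2L^*}+O(1/J).\qquad∎$$

**Lemma 3.** *Let $\gamma_i$ be the gap of the edge $e_i$ returned by SELECT. Let $V_i=(1+U_i)/2$, which is uniform on $[0,1]$. Then:*

1. $\mathbb E\max_i\gamma_i^2=O(L^2/b^2)$.
2. *With probability $1-O(n^{-10})$, we have $\gamma_i\le\frac Lb\big(V_i+O(L^{-1/2})\big)$ for all $i$.*
3. $\frac1q\sum_i\mathbb E\gamma_i\le(L^*+O(1))/(2b)$.

*Proof.* Write $P(t)=\prod_i|R_i(t)|$, and note that $\ell J\le2L/b$.

*Part 1.* Let $t_0=\max_i(\mu_i-\theta_i)$. Then $P(t)=0$ for $t<t_0$, and $1\le P(t)\le e^{qL}$ for $t\ge t_0$. So $\mathbb P[t>t_0+s\mid\theta]\le e^{qL-\beta s}$, which gives $\mathbb E(t-t_0)^2=O(L^2/b^2)$. The claim follows from
$$\gamma_i\le\theta_i-\mu_i+t\le\ell J(1+\rho)+(t-t_0).$$

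*A good event.* Condition on the noise of step 1, which fixes $j$. The variables $x_i=\ell z_iV_i$ are independent copies of $\ell X$. Put $\widehat S(t)=\frac1q\sum_iS_i(x_i+t)$. Consider the events:

- (i) every noise value in step 1 has absolute value at most $1/(2L)$;
- (ii) $|\rho-1|\le L^{-2}$;
- (iii) $\sup_t|\widehat S(t)-\Psi_j(t)|\le2/L$.

Each fails with probability $O(L^2)e^{-\Omega(q/L^4)}$. For (i) and (ii), use the Laplace and Gamma tail bounds. For (iii), both functions are nondecreasing with the same limits at $\pm\infty$, and $\Psi_j$ is continuous. It thus suffices to apply Hoeffding's inequality, with deviation $1/L$, at $O(L^2)$ points where $\Psi_j$ crosses the multiples of $1/L$.

By (1), $D_L=0$. So (i) implies
$$D_j\le2/L,\qquad\text{and either } j=\lceil L/2\rceil\text{ or }D_{j-1}>0.\tag{2}$$
Event (ii) implies $|\theta_i-\mu_i-x_i|\le h$, where $h=1/(bL)$. Hence, under (i)–(iii), $P(t)\ge e^{q\widehat S(0)}$ for $t\ge h$. For $t\ge0$,
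$$\tfrac1q\ln P(t)\le\widehat S(t+h)\le\widehat S(0)+\tfrac4L+D_j+b(t+h)\le\widehat S(0)+\tfrac7L+bt .$$
Since $\beta-qb=qb/L$ and $\beta h\le2q/L$, the conditional probability that $t>10/b$ is at most
$$\frac{\int_{10/b}^\infty e^{7q/L-qbt/L}\,dt}{\int_h^\infty e^{-\beta t}\,dt}\le(L+1)e^{-q/L}.$$
Let $\mathcal E$ be the event that (i)–(iii) hold and $t\le10/b$. As $q=\lfloor\sqrt n\rfloor$ and $L=O(\ln n)$, it has probability $1-O(n^{-10})$. On $\mathcal E$,
$$\theta_i+t-\mu_i\le x_i+11/b.\tag{3}$$

*Part 2.* Combine (3) with $x_i\le\frac Lb\frac JZV_i$ and $J/Z=1+O(L^{-1/2})$.

*Part 3.* By Part 1 and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(1/b)$. Given steps 1–3, the mean of $\gamma_i$ is $g_i(\theta_i+t-\mu_i)$. By (3) and monotonicity, it suffices to bound
$$H=\frac1q\sum_i\mathbb E\,g_i(\ell_jX+11/b)$$
for each fixed $j$ satisfying (2).

If $j=\lceil L/2\rceil$, then $g_i(x)\le x$ and $\mathbb EX\le J/2$ give $H\le\ell_jJ/2+11/b$. This is at most $L^*/(2b)$, because $L_0$ is large.

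Otherwise let $\ell'=\ell_{j-1}$. By (2), some $t>0$ has $\Psi_{j-1}(t)-\Psi_{j-1}(0)>bt$. Averaging Lemma 2 over $i$ at this $t$ gives
$$\frac1q\sum_i\mathbb E\,g_i(\ell'X)\le\kappa\ell'-b\ell'^2\le\frac{\kappa^2}{4b}=\frac{L^*+O(1)}{2b}.$$
Now $\ell_jX+11/b\le\ell'X+s$ with $s=13/b$. The density of $\ell'X$ has total variation at most $2/(Z\ell')$, so shifting it by $s$ changes it by at most $2s/(Z\ell')$ in $L^1$. On the supports of both densities, $0\le g_i\le\ell'J+s$. The shift therefore changes $\mathbb E g_i$ by at most $2s(\ell'J+s)/(Z\ell')=O(1/b)$. ∎

The next lemma refines the comparison with an MST made in [11, Lemma 2].

**Lemma 4.** *Suppose that $T$ is built by adding edges $e_1,\dots,e_{n-1}$. Suppose that each $e_i$ leaves a component of the current forest, and has gap $\gamma_i$ among the edges leaving that component. Then $\|\Delta(T)\|_p\le\|\gamma\|_p$ for all $p\in[1,\infty]$.*

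*Proof.* Start from $T^*$ and maintain a spanning tree containing the current forest. If $e_i$ is in this tree, let $f_i=e_i$. Otherwise, the cycle closed by $e_i$ leaves the component through another edge $f_i$, and we replace $f_i$ by $e_i$.

In both cases $f_i\notin\{e_1,\dots,e_{i-1}\}$, so the $f_i$ enumerate $T^*$. Also $w(e_i)\le w(f_i)+\gamma_i$. The claim follows because sorting preserves coordinatewise inequalities and does not increase $\ell_p$ distances, and $\Delta(T)\ge0$. ∎

Lemma 4 applies to TOLMST, since adding one edge of a round leaves the other active components unchanged.

**Lemma 5.** *The largest gap $\Gamma$ in the final phase satisfies $\mathbb E\Gamma=O(n^{0.95}\ln n/\epsilon)$.*

*Proof.* Condition on the past of a round. Before choosing the active set, give each component $C$ of the pool an independent random order on its outgoing edges. Implement step 4 of SELECT by taking the first edge of $R_i(t)$ in this order.

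Rank the outgoing edges of $C$ by weight, with fixed tie-breaking. Let $Q_C$ be the set of edges that precede all lower-ranked edges in the random order. Whatever $\theta$ and $t$ are, the edge selected for $C$ lies in $Q_C$. The set $Q_C$ is independent of the active set, and $\mathbb E|Q_C|\le\sum_{k\le m}1/k$.

Given that $C$ is active, any other component is active with probability $O(q/n^{0.9})$. So the edge selected for $C$ is discarded with probability $O(n^{-0.4}\ln n)$. Hence
$$\mathbb EK\le n-q\nu+O(n^{0.6}\ln n)=O(n^{0.9}).$$
Theorem 1 and a union bound give $\mathbb E[\Gamma\mid K]=O(K\ln n/\epsilon_c)$. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ have average degree at most $d\in[3,n]$. For every $w$ and $\epsilon>0$, the output $T$ of TOLMST satisfies*
$$\mathbb E\big[w(T)-w(T^*)\big]\le\frac{n^2}{\epsilon}\Big(\ln d-\tfrac12\ln\ln d+C\Big).$$
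*The error obeys the same bound with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* Let $L=L_1$, so that $\ln d\le L\le\ln d+O(1)$ and $L_r\ge L$. We have $\sum_rq\ln(n/k_r)\le\int_0^n\ln(n/k)\,dk=n$. Consequently,
$$\sum_rqL_r\le n(L+O(1)),\qquad A\le\frac{2n}{\epsilon}(L+O(1)).\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\sum_r\frac q{L_r}\ge\frac{(q\nu)^2}{\sum_rqL_r}\ge\frac nL\big(1-O(1/L)\big).$$
Let $Y_r$ be the sum of all $q$ gaps in round $r$. Lemma 3 with $b=L_r/A$ gives
$$\begin{aligned}\sum_r\mathbb E[Y_r\mid\text{past}]&\le\sum_r\frac{qA}2\Big(1-\frac{\ln L_r}{2L_r}+O(1/L)\Big)\\&\le\frac{nA}2\Big(1-\frac{\ln L}{2L}+O(1/L)\Big)\le\frac{n^2}\epsilon\big(L^*+O(1)\big).\end{aligned}$$
By Lemma 4, the error is at most $\sum_rY_r+n\Gamma$. By Lemma 5, $n\,\mathbb E\Gamma=o(n^2/\epsilon)$. This proves the bound in expectation.

By Part 1 of Lemma 3, the martingale $\sum_r(Y_r-\mathbb E[Y_r\mid\text{past}])$ has variance $O(\nu q^2A^2)=o(n^4/\epsilon^2)$. Chebyshev's and Markov's inequalities show that this martingale and $n\Gamma$ are both at most $n^2/\epsilon$ with probability $1-o(1)$. ∎

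### 4.3 A matching lower bound

We use random weights and a change of measure, in the spirit of the correlation arguments for private selection in [14].

**Lemma 6.** *Let $\mathcal A$ be $\epsilon$-DP, let $\epsilon'>\epsilon$, and let $h\ge1$ be an integer. Draw the weights independently with a positive density $e^{s}$. Let $T=\mathcal A(w+\Xi\mathbf 1)$, where $\Xi$ is an independent Laplace variable of scale $1/(\epsilon'-\epsilon)$. Then*
$$\mathbb E\exp\Big(\sum_{e\in T}\big[s(w(e)+2h)-s(w(e))\big]\Big)\le e^{\epsilon'h}.$$

*Proof.* Let $P_T(w)$ be the probability of output $T$ given $w$, and let $\pi$ be the joint density of $w$. The vector $h\mathbf 1-2h\mathbf 1_T$ has $\ell_\infty$ norm $h$. Using first the law of $\Xi$ and then privacy,
$$P_T(w-2h\mathbf 1_T)\le e^{(\epsilon'-\epsilon)h}P_T(w+h\mathbf 1-2h\mathbf 1_T)\le e^{\epsilon'h}P_T(w).$$
The expectation in the statement equals
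$$\sum_T\int P_T(w)\,\pi(w+2h\mathbf 1_T)\,dw=\sum_T\int P_T(w-2h\mathbf 1_T)\,\pi(w)\,dw\le e^{\epsilon'h}.\qquad∎$$

A common shift of the weights does not change $\Delta(T)$. Lower bounds on the mean error in this experiment therefore apply to the worst-case error of $\mathcal A$.

Let $c(y)$ be the number of components of $(V,\{e:w(e)\le y\})$. An MST has exactly $c(y)-1$ edges heavier than $y$. As $G$ is simple, $c(y)\le\sum_v1/(1+\deg_y v)$, where $\deg_y$ is the degree in this subgraph. Also $\mathbb E[1/(1+\mathrm{Bin}(k,a))]\le1/((k+1)a)$. So, for i.i.d. weights and minimum degree at least $d$,
$$\mathbb E\,c(y)\le\frac{n}{d\;\mathbb P[w(e)\le y]}.\tag{5}$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $G$ have minimum degree at least $d\ge3$, and let $0<\epsilon\le n$. Every $\epsilon$-DP algorithm returning a spanning tree $T$ satisfies*
$$\sup_w\mathbb E\big[w(T)-w(T^*)\big]\ge\frac{n^2}{\epsilon}\Big(\ln d-\tfrac12\ln\ln d-C\Big).$$

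*Proof.* By enlarging $C$, we may assume that $d$ is large. Let $-W$ be the expected MST weight under standard Gaussian weights. Then
$$W=\int_0^\infty\mathbb E[n-c(-y)]\,dy-\int_0^\infty\mathbb E[c(y)-1]\,dy .$$
Let $Q$ be the Gaussian upper tail, and define $y_0$ by $Q(y_0)=1/d$. The usual tail estimates give $y_0^2=2\ln d-\ln\ln d+O(1)$.

Since $-Q'(y)/Q(y)\ge y$, we have $Q(y_0)/Q(y)\le e^{-y_0(y_0-y)/2}$ on $[0,y_0]$. By (5), the first integral is at least $n(y_0-2/y_0)$.

For $y\ge0$, (5) gives $\mathbb E[c(y)-1]\le2n/d$. Comparison with a fixed spanning tree gives $\mathbb E[c(y)-1]\le nQ(y)$. Taking the geometric mean shows that the second integral is $O(n/\sqrt d)$. Hence $W\ge n(y_0-O(1/y_0))$, and
$$W^2/2\ge n^2\big(\ln d-\tfrac12\ln\ln d-O(1)\big).$$

Now apply Lemma 6 with $h=1$ and centered Gaussian weights of variance $\sigma^2$. Here $s(y+2)-s(y)=-2(y+1)/\sigma^2$. Jensen's inequality yields $\mathbb E\,w(T)\ge-\epsilon'\sigma^2/2-n$. The mean error is thus at least $\sigma W-\epsilon'\sigma^2/2-n$, which equals $W^2/(2\epsilon')-n$ for $\sigma=W/\epsilon'$. Let $\epsilon'\downarrow\epsilon$, and note that $n\le n^2/\epsilon$. ∎

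For $\epsilon\le n$, Theorems 3 and 4 determine the optimal error up to $O(n^2/\epsilon)$ whenever the minimum degree is within a constant factor of the average degree. The complete graph gives the worst case stated in the abstract.

### 4.4 Comparison with the State of the Art

A sharper analysis of the earlier mechanisms could not give Theorem 3.

**Proposition 1.** *On the complete graph, the following hold.*

1. *Sampling $T$ with probability proportional to $\exp\big(-\frac{\epsilon\,w(T)}{2(n-1)}\big)$ has worst-case expected error $(2+o(1))\,n^2\ln n/\epsilon$.*
2. *Suppose that an algorithm draws its $i$-th edge with probability proportional to $e^{-\beta_iw(e)}$, either from a cut or from all edges between current components. Suppose that the $\beta_i\ge0$ are chosen independently of $w$, possibly at random, with $2\sum_i\beta_i\le\epsilon$. Then its worst-case expected error is at least $(n-1)^2(\ln n-4)/\epsilon$.*

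*Proof.* For both lower bounds, give weight $0$ to a Hamiltonian path and weight $a>0$ to every other edge. The error is $a$ times the number of selected edges outside the path.

*Part 1.* The upper bound follows from Theorem 1, as there are $n^{n-2}$ trees. For the lower bound, choose $a$ so that $\exp\big(\frac{\epsilon a}{2(n-1)}\big)=n/\ln n$. By the generalized Cayley formula, a forest with $j$ edges and component sizes $n_i$ lies in a fraction $n^{-j}\prod_in_i\le(2/n)^j$ of all trees. So, for fixed $\alpha>0$, the probability of selecting at least $\alpha n$ path edges is at most $2^n(2/\ln n)^{\alpha n}=o(1)$. The expected error is $(1-o(1))na$.

*Part 2.* Let $\lambda=\ln(n/4)$ and $B=\epsilon/(n-1)$. Path edges form a fraction at most $4/n$ of any cut, and hence of any allowed candidate set. Given $\beta_i$, step $i$ therefore selects one with probability at most $e^{\beta_ia-\lambda}$.

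Take $a=\lambda/v$, where $v$ has density $2v/B^2$ on $[0,B]$. The mean cost of step $i$ is at least
$$\frac{2\lambda}{B^2}\int_0^B\big(1-e^{-\lambda(v-\beta_i)/v}\big)_+dv\ \ge\ \frac{2\lambda}{B^2}\Big(B-\beta_i-\frac B\lambda\Big).$$
Summing over $i$ gives at least $(n-1)(\lambda-2)/B$. ∎

**Table 1:** Worst-case expected error on the complete graph, in units of $n^2/\epsilon$.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| PAMST [11] | $8\ln n$ | $\ln n-O(1)$ (Proposition 1) |
| Exponential mechanism over trees [6, 8] | $(2+o(1))\ln n$ | $(2-o(1))\ln n$ (Proposition 1) |
| Best algorithm, previous bounds [6] | $(2+o(1))\ln n$ | $\Omega(\ln n)$ |
| Best algorithm, this paper | $\ln n-\frac12\ln\ln n+O(1)$ | $\ln n-\frac12\ln\ln n-O(1)$ |

On the densest graphs, TOLMST is slower than PAMST by logarithmic factors. We have not optimized the additive constant, and the improvement is asymptotic.

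## 5 Application to Clustering

The sorted weights of a spanning tree are the merge heights of single-linkage clustering along that tree. Thus $\Delta(T)$ records how far each height moves when $T$ replaces $T^*$. The total error does not show whether a few merges are badly displaced, so we also consider
$$\mathrm{err}_p(T)=n^{-1/p}\|\Delta(T)\|_p,\qquad1\le p\le\infty.$$
Let $c_p=(p+1)^{-1/p}$ and $c_\infty=1$. TOLMST does not depend on $p$.

**Theorem 5.**

1. *Under the assumptions of Theorem 3, TOLMST satisfies, for every $p\in[1,\infty]$,*
$$\mathbb E\,\mathrm{err}_p(T)\le\frac{2n}\epsilon\big(c_p\ln d+O(\sqrt{\ln d})\big).$$
2. *Fix $\epsilon>0$ and $p\in[1,\infty]$. On graphs of minimum degree at least $d$, with $d\to\infty$, every $\epsilon$-DP algorithm satisfies*
$$\sup_w\mathbb E\,\mathrm{err}_p(T)\ge(1-o(1))\,\frac{2n}\epsilon\,c_p\ln d .$$

*Proof. Part 1.* Let $\mathbf V$ collect the at most $n$ variables $V_i$ from all rounds. Let $\Gamma_r$ be the largest gap in round $r$ if Part 2 of Lemma 3 fails there, and $0$ otherwise. The Cauchy–Schwarz inequality gives $\mathbb E\Gamma_r=O(An^{-5})$. By Lemma 4 and the triangle inequality,
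$$\mathrm{err}_p(T)\le A\,n^{-1/p}\|\mathbf V\|_p+O\big(A/\sqrt{L_1}\big)+\sum_r\Gamma_r+\Gamma .$$
Jensen's inequality gives $\mathbb E\,n^{-1/p}\|\mathbf V\|_p\le c_p$. We conclude by (4) and Lemma 5.

*Part 2.* Since $\mathrm{err}_\infty\ge\mathrm{err}_p$ and $c_p\to1$, it suffices to treat finite $p$. Fix $\zeta\in(0,1)$. Constants may now depend on $p$, $\zeta$ and $\epsilon$. Put
$$\psi(y)=y-\frac{y_+^{p+1}}{p+1},\qquad\Lambda=(1-\zeta)\frac{p+1}p\ln d,\qquad B=(1-\zeta)\frac{2n\ln d}\epsilon .$$
Let $w(e)=BY_e$, where the $Y_e$ are independent with density proportional to $e^{\Lambda\psi}$.

Apply Lemma 6 with $h=\lceil\sqrt n\rceil$ and $\epsilon'=\epsilon+1/n$, and put $\delta=2h/B=o(1)$. By concavity, $\psi(y+\delta)-\psi(y)\ge\delta\big(1-(y+\delta)_+^p\big)$. Markov's inequality then gives, with probability $1-o(1)$,
$$\sum_{e\in T}\big(1-(Y_e+\delta)_+^p\big)\le\frac{\epsilon'h+\sqrt h}{\Lambda\delta}=(1+o(1))\frac{np}{p+1}.$$
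On this event, $\big(\frac1n\sum_{e\in T}(Y_e)_+^p\big)^{1/p}\ge c_p-o(1)$.

We next bound the same quantity for $T^*$. The function $\psi$ has its unique maximum $p/(p+1)$ at $1$. So
$$\int e^{\Lambda\psi}\le e^{(\Lambda-1)\psi(1)}\int e^\psi=O(d^{1-\zeta}),\qquad\text{while}\qquad\int_{-\infty}^0e^{\Lambda\psi}=1/\Lambda .$$
Hence $d\,\mathbb P[Y_e\le0]\to\infty$. By (5), $T^*$ has $o(n)$ positive weights in expectation.

An MST minimizes the sum of any nondecreasing function of the weights. Comparison with a fixed tree therefore gives
$$\mathbb E\sum_{e\in T^*}(Y_e)_+^p\le2^p\,o(n)+n\,\mathbb E\big[(Y_e)_+^p\,\mathbf 1\{Y_e>2\}\big]=o(n),$$
where the last expectation vanishes by Laplace's method as $\Lambda\to\infty$.

Taking positive parts does not increase distances. By the triangle inequality, $\mathrm{err}_p(T)\ge B(c_p-o(1))$ with probability $1-o(1)$. Let $\zeta\to0$. ∎

## 6 Conclusion

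We determined the optimal error for releasing a spanning tree under pure $\ell_\infty$ privacy up to an additive $O(n^2/\epsilon)$, both in the worst case and on every regular graph. A single near-linear time algorithm attains this bound. It also attains the optimal leading constant for every $\ell_p$ error of the merge heights when the degree grows.

Our results do not give the optimal constant for bounded-degree graphs, for graphs with very uneven degrees, or under approximate privacy. We leave these questions for future work.

## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
2. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. **9**(3–4) (2014)
3. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. In: STOC (2003)
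4. Gillenwater, J., Joseph, M., Muñoz Medina, A., Ribero, M.: A joint exponential mechanism for differentially private top-$k$. In: ICML (2022)
5. Hardt, M., Talwar, K.: On the geometry of differential privacy. In: STOC (2010)
6. Hladík, R., Tětek, J.: Near-universally-optimal differentially private minimum spanning trees. In: FORC (2025)
7. Imola, J., Pagh, R., Retschmeier, L.: Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877 (2026)
8. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS (2007)
9. Mitrovic, M., Bun, M., Krause, A., Karbasi, A.: Differentially private submodular maximization: Data summarization in disguise. In: ICML (2017)
10. Pagh, R., Retschmeier, L., Wu, H., Zhang, H.: Optimal bounds for private minimum spanning trees via input perturbation. In: PODS (2025)
11. Pinot, R., Yger, F., Gouy-Pailler, C., Atif, J.: Learning from graph structure under differential privacy. Manuscript
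12. Sealfon, A.: Shortest paths and distances with differential privacy. In: PODS (2016)
13. Steinke, T., Ullman, J.: Between pure and approximate differential privacy. J. Priv. Confid. **7**(2) (2016)
14. Steinke, T., Ullman, J.: Tight lower bounds for differentially private selection. In: FOCS (2017)
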